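\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\def\var{\mathrm{var}}
\def\N{\mathrm{N}}
\def\dif{\mathrm{d}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large Breslow--Peto and weighted Mantel--Haenszel estimation:\\ A short proof of the large-sample theory}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Two-sample survival data are often recorded on a discrete time scale and contain many ties. Tan (2019) showed that the Breslow--Peto estimator and a weighted Mantel--Haenszel estimator are asymptotically normal for such data, whether or not the associated probability or odds ratio model holds, and obtained consistent model-robust and model-based variance estimators. We give one short proof for both estimators. Each is a smooth function of a single finite-dimensional sample mean. One differential identifies the influence function, and homogeneity shows that it is centered. Existence, consistency, asymptotic normality, and consistency of the variance estimators then follow together, without the asymptotic theory of Cox's model. The proof also gives almost sure convergence and a remainder of order $N^{-1}$ in the linear expansion.

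\section{Introduction} \label{sec:intro}

Comparison of two survival distributions through the $2\times2$ tables formed from risk sets is a standard technique (Mantel \& Haenszel 1959; Cox 1972). With tied event times, a model can be placed on the ratio of the two hazard probabilities or on the ratio of their odds. Tan (2019) studied the estimator of Breslow (1974) and Peto (1972) for the first model, and introduced a weighted Mantel--Haenszel estimator for the second. The main theorem of that paper, by which we mean its Propositions 6--7 with Corollaries 1--2, has three parts. Both estimators are asymptotically normal under possible misspecification, with consistent sandwich variance estimators. Under a correct model, they are consistent for the true coefficients and admit simpler variance estimators. For the Breslow--Peto estimator, the simpler one never exceeds the inverse Hessian reported by standard software.

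The existing proof has two layers. Consistency, the passage from the estimating function to the estimator, and consistency of the sandwich are referred to the arguments of Lin \& Wei (1989), which build on Andersen \& Gill (1982). Each estimating function is then separately split into two or three sums, and each sum is approximated up to a negligible error and recentered as needed. Tan (2020) extended the results to regression, again starting from consistency and an expansion under regularity conditions, and Xu et al.~(2026) used Taylor expansions for a weighted version. Convexity arguments (Hjort \& Pollard 1993) and deterministic inequalities (Kuchibhotla 2018) shorten the passage from score to estimator in Cox's model, but the limits of the score and of the sandwich still have to be found. For correctly specified models with mixed discrete and continuous times, see Prentice \& Kalbfleisch (2003) on Breslow's estimator and Baer (2026) on exact partial likelihood.

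We replace both layers by one calculation. First, the two estimating functions are the cases $\kappa=0$ and $\kappa=1$ of a single smooth function $U(\nu,\theta)$ of the table entries $\nu$ and the coefficients $\theta$. It satisfies
\begin{align}
\dif U = L\,\dif\nu-H\,\dif\theta, \qquad L\nu=U, \label{eq:key}
\end{align}
for explicit matrices $L$ and $H$. Second, although the risk-set tables are dependent, the vector of all their entries is a sum of independent and identically distributed indicator vectors $I_i$. By the first identity in (\ref{eq:key}), the estimator is a smooth function of their average, with derivative $H^{-1}L$. By the second, $H^{-1}LI_i$ has mean zero. This proves the limit theorem, and the variance estimators converge by continuity. No separate consistency argument, uniform law of large numbers, or termwise control of remainders is needed.

The general method is classical for multinomial data (Birch 1964; C.~Cox 1984); see also Benichou \& Gail (1989). Cain \& Lange (1984) and Reid \& Cr\'epeau (1985) differentiated Cox's estimator with respect to the data to obtain influence diagnostics. All estimators and variance formulas below are from Tan (2019) or, in one case, Robins et al.~(1986). Our contribution is the common derivation from (\ref{eq:key}). The only outside results used for the main theorem are the implicit function theorem, the strong law of large numbers, and the central limit theorem.

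Section~\ref{sec:tables} contains the algebra and Section~\ref{sec:surv} the main theorem. Section~\ref{sec:indep}, which is not needed for that theorem, treats the companion results for independent tables. All proofs are in the Supplement, and Table~\ref{tab:dict} translates the notation.

\begin{table}
\caption{Correspondence with Tan (2019, Section 3)} \label{tab:dict}
\begin{center}
\begin{tabular}{ccc} \hline
This paper & Probability ratio ($\kappa=0$) & Odds ratio ($\kappa=1$) \\ \hline
$\hat\theta$, $\bar\theta$ & $\hat\gamma^{(w)}$, $\bar\gamma^{(w2)}$ & $\hat\beta^{(w)}$, $\bar\beta^{(w2)}$ \\
$\psi_j$, $f_j$ & $\phi_j$, $h_j$ & $\psi_j$, $g_j$ \\
$H_0$, $G_0$, $V$ & $D^{(w2)}$, $C^{(w2)}$, $V^{(w2)}$ & $H^{(w2)}$, $G^{(w2)}$, $\Sigma^{(w2)}$ \\
$\hat V$, $\hat V^{(b)}$ & $\hat V^{(w2)}$, $\hat V^{(w2b)}$ & $\hat\Sigma^{(w2)}$, $\hat\Sigma^{(w2b)}$ \\
Proposition~\ref{pro:main} & Proposition 6 & Proposition 7 \\
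Corollary~\ref{cor:model} & Corollary 1 & Corollary 2 \\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Analysis of 2 by 2 tables} \label{sec:tables}

Consider $J$ tables with covariate vectors $x_1,\ldots,x_J\in\mathbb R^k$. Row $z\in\{1,2\}$ of table $j$ has $n_{z1j}$ successes, $n_{z2j}$ failures, and total $N_{zj}$. Nothing in this section is random.

\subsection{Point estimation}

Let $\psi_j=\exp(x_j^\T\theta)$. The Breslow--Peto and weighted Mantel--Haenszel estimators are the zeros in $\theta$ of, respectively,
\begin{align}
\sum_{j=1}^J \frac{n_{11j}N_{2j}-\psi_j n_{21j}N_{1j}}{N_{1j}\psi_j+N_{2j}}\,x_j,
\qquad
\sum_{j=1}^J \frac{n_{11j}n_{22j}-\psi_j n_{12j}n_{21j}}{N_{1j}\psi_j+N_{2j}}\,x_j. \label{eq:EE}
\end{align}
A table with an empty row contributes zero.

To differentiate with respect to the data, replace the row totals and success counts by real variables $\nu=(r_{zj},s_{zj})_{z,j}\in\mathbb R^{4J}$, with all $r_{zj}>0$. Put $p_{zj}=s_{zj}/r_{zj}$ and $q_{zj}=1-p_{zj}$, and call $\nu$ \emph{proper} if all $p_{zj}$ lie in $[0,1]$. We drop the index $j$ within a single table, and $\sum$ denotes summation over tables. For $\kappa\in\{0,1\}$, define
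\[
A=p_1(1-\kappa p_2),\quad B=p_2(1-\kappa p_1),\quad m=A-\psi B,\quad \frac1w=\frac1{r_1}+\frac{\psi}{r_2},
\]
and
\[
U(\nu,\theta)=\sum w\,m\,x .
\]
At the observed counts, $U$ is the first function in (\ref{eq:EE}) if $\kappa=0$ and the second if $\kappa=1$. Moreover, $U(a\nu,\theta)=aU(\nu,\theta)$ for $a>0$, so rescaling the counts does not change the estimator.

With $\lambda=\kappa(\psi-1)$, $c_1=1+\lambda p_2$ and $c_2=\psi-\lambda p_1$, the contrast $m$ can be written as
\begin{align}
m=p_1-\psi p_2+\lambda p_1p_2=c_1p_1-\psi p_2=p_1-c_2p_2 . \label{eq:m}
\end{align}
Define a $k\times k$ matrix $H$, and a $k\times 4J$ matrix $L$ through its action on vectors $\dot\nu=(\dot r_{zj},\dot s_{zj})_{z,j}$, by
\begin{align}
H(\nu,\theta)&=\sum w^2\psi\left(\frac{A}{r_2}+\frac{B}{r_1}\right)xx^\T, \label{eq:H}\\
L(\nu,\theta)\dot\nu&=\sum\left\{wc_1\frac{\dot s_1-p_1\dot r_1}{r_1}-wc_2\frac{\dot s_2-p_2\dot r_2}{r_2}
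+mw^2\left(\frac{\dot r_1}{r_1^2}+\frac{\psi\dot r_2}{r_2^2}\right)\right\}x. \label{eq:L}
\end{align}
All of these functions are infinitely differentiable, including at points where some $p_{zj}$ is 0 or 1.

\begin{pro} \label{pro:diff}
(i) The identities (\ref{eq:key}) hold.\\
(ii) If $\nu$ is proper and $H(\nu,\theta)$ is nonsingular for some $\theta$, then $U(\nu,\cdot)$ has at most one zero.
\end{pro}

\subsection{Variance estimation}

The two model-based variance estimators also have a common form. Define
\[
G^{(b)}(\nu,\theta)=\sum w^2\sigma^{(b)}xx^\T,\qquad
\sigma^{(b)}=\frac{\psi c_1q_1p_2}{r_1}+\frac{c_2p_1q_2}{r_2}.
\]
For $\kappa=0$, we have $(c_1,c_2)=(1,\psi)$, and $\sigma^{(b)}$ at the observed counts is Tan's $\hat v_j^{(b)}$. For $\kappa=1$, we have $(c_1,c_2)=(q_2+\psi p_2,\;p_1+\psi q_1)$, and $\sigma^{(b)}$ is the estimator $\hat\sigma_j^{(b)}$ which Tan adopted from Robins et al.~(1986). Inequalities between matrices refer to the positive semidefinite order.

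\begin{pro} \label{pro:var}
(i) In any table with $m=0$, $\sigma^{(b)}=c_1^2p_1q_1/r_1+c_2^2p_2q_2/r_2$.\\
(ii) If $\kappa=0$ and $\nu$ is proper, then $G^{(b)}(\nu,\theta)\le H(\nu,\theta)$, with equality if no table has successes in both rows.
\end{pro}

\section{Two-sample survival analysis} \label{sec:surv}

We use the setting of Tan (2019, Section 3). The observations are $N$ independent copies of $(Y,\delta,Z)$, where $Z\in\{1,2\}$ is the group, $Y=\min(T,C)$, and $\delta=1\{T\le C\}$. The event and censoring times $T$ and $C$ lie on a fixed grid, and events can be observed at $t_1<\cdots<t_J$. Collect the at-risk and event indicators of one individual in the vector
\[
I=(I_{zj},I_{z1j})_{z,j},\qquad I_{zj}=1\{Y\ge t_j,Z=z\},\quad I_{z1j}=1\{Y=t_j,\delta=1,Z=z\}.
\]
Write $I_i$ for the vector of individual $i$, and set
\[
\hat\nu=N^{-1}\sum_{i=1}^N I_i,\qquad \nu_0=E(I).
\]
Then $N\hat\nu$ lists the row totals and event counts of the $J$ risk-set tables. At $\nu_0$, $r_{zj}$ is $P_{zj}=P(Y\ge t_j,Z=z)$ and $p_{zj}$ is $P(Y=t_j,\delta=1\mid Y\ge t_j,Z=z)$. The latter is the hazard probability when $T$ and $C$ are independent given $Z$, an assumption needed only for this interpretation. If $P_{1j}P_{2j}=0$, then table $j$ almost surely has an empty row and contributes nothing. We discard such times, so that $\nu_0$ is proper.

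\subsection{Model-robust inference}

Let $S_j=P_{1j}\psi_j+P_{2j}$. At $\nu_0$, we have $w_j=P_{1j}P_{2j}/S_j$, so that
\begin{gather*}
U(\nu_0,\theta)=\sum_{j=1}^J\frac{P_{1j}P_{2j}}{S_j}\,m_jx_j,\qquad
L(\nu_0,\theta)I=\sum_{j=1}^J f_jx_j,\\
H(\nu_0,\theta)=\sum_{j=1}^J(P_{1j}A_j+P_{2j}B_j)\frac{P_{1j}P_{2j}\psi_j}{S_j^2}\,x_jx_j^\T,
\end{gather*}
where
\[
f_j=\frac{P_{2j}c_{1j}}{S_j}(I_{11j}-p_{1j}I_{1j})-\frac{P_{1j}c_{2j}}{S_j}(I_{21j}-p_{2j}I_{2j})
+\frac{m_j}{S_j^2}(P_{2j}^2I_{1j}+\psi_jP_{1j}^2I_{2j}).
\]
For $\kappa=0$ and $1$, these are Tan's population estimating functions, influence terms, and negative Hessians. Replacing $\nu_0$ by $\hat\nu$ gives their sample versions.

\begin{pro} \label{pro:main}
Let $\kappa\in\{0,1\}$, and let $\bar\theta$ solve $U(\nu_0,\bar\theta)=0$ with $H_0=H(\nu_0,\bar\theta)$ nonsingular. Put $L_0=L(\nu_0,\bar\theta)$, $G_0=\var(L_0I)$, and $V=H_0^{-1}G_0H_0^{-1}$.\\
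(i) Almost surely, the estimating function in (\ref{eq:EE}) has a unique zero $\hat\theta$ for all large $N$, and $\hat\theta\to\bar\theta$. Moreover,
\begin{align}
\hat\theta-\bar\theta=\frac1N\sum_{i=1}^N H_0^{-1}L_0I_i+O_p(N^{-1}), \label{eq:expan}
\end{align}
and $N^{1/2}(\hat\theta-\bar\theta)$ converges in distribution to $\N(0,V)$.\\
(ii) Let $\hat H=H(\hat\nu,\hat\theta)$, $\hat L=L(\hat\nu,\hat\theta)$, and $\hat G=N^{-1}\sum_{i=1}^N(\hat LI_i)(\hat LI_i)^\T$. Then $\hat V=\hat H^{-1}\hat G\hat H^{-1}\to V$ almost surely. The same holds with $\bar\theta$ in place of $\hat\theta$.
\end{pro}

\begin{rem} \label{rem:cond}
The hypothesis says only that the target value and the matrix $V$ are defined, which Tan's statements also presuppose. Tan's assumption that $P(T>t_J)$ is positive is not needed, and does not by itself ensure that a target exists: there is none if $J=1$, $x=1$, $p_1=0$ and $p_2=1/2$.

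The hypothesis holds whenever the $x_j$ with $A_jB_j>0$ span $\mathbb R^k$, in particular when the design has full rank and all hazards lie in $(0,1)$. Indeed, $H$ is then positive definite by (\ref{eq:H}). With $\pi=r_1\psi/(r_1\psi+r_2)$, the function $U$ is the gradient in $\theta$ of $\sum\{r_1A\log\pi+r_2B\log(1-\pi)\}$, which is Tan's concave criterion up to a constant. Its terms are nonpositive, and a term with $AB>0$ tends to $-\infty$ as $|x^\T\theta|\to\infty$. Hence a maximizer exists.
\end{rem}

\begin{rem}
For $\kappa=0$, we also have $wm=s_1-(s_1+s_2)\pi$. Differentiating this form in $\nu$ gives
\[
f=(1-\pi)I_{11}-\pi I_{21}-(s_1+s_2)\pi(1-\pi)(I_1/r_1-I_2/r_2),
\]
with the index $j$ dropped. This is the contribution of one time point to the score residual of Lin \& Wei (1989). The agreement of the two robust variance estimators, which Tan verified by expansion, thus reflects the uniqueness of a derivative.
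\end{rem}

\subsection{Model-based inference}

The probability ratio model is $p_{1j}=\exp(x_j^\T\theta^*)\,p_{2j}$, and the odds ratio model is $p_{1j}q_{2j}=\exp(x_j^\T\theta^*)\,q_{1j}p_{2j}$, for all $j$. With $\kappa=0$ and $\kappa=1$ respectively, each says that every $m_j$ vanishes at $(\nu_0,\theta^*)$.

\begin{cor} \label{cor:model}
In the setting of Proposition~\ref{pro:main}, let $\hat V^{(b)}=\hat H^{-1}G^{(b)}(\hat\nu,\hat\theta)\hat H^{-1}$.\\
(i) If the model holds, then $\bar\theta=\theta^*$, the third term of $f_j$ vanishes at $\theta^*$, and $\hat V^{(b)}\to V$ almost surely.\\
(ii) For the Breslow--Peto estimator, $\hat V^{(b)}\le\hat H^{-1}$, whether or not the model holds.
\end{cor}

\begin{rem}
As in Tan's Propositions 6--7, the grid does not change with $N$. Tan's Corollary 3 concerns continuous time and is deduced there from existing results on partial likelihood. We do not reprove it.
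\end{rem}

\section{Independent 2 by 2 tables} \label{sec:indep}

The same algebra gives the limit results in Tan (2019, Section 2). Here the $N_{zj}\ge1$ are fixed and the $n_{z1j}$ are independent binomial counts. Put $N_j=N_{1j}+N_{2j}$ and $N_\bullet=\sum_jN_j$. In Setting I, $J$ is fixed and all $N_{zj}\to\infty$. In Setting II, $J\to\infty$ and the $N_{zj}$ are bounded.

Let $n=(N_{zj},n_{z1j})_{z,j}$ and $\mu=E(n)$. Within a table, hatted quantities are evaluated at $n$ and unhatted ones at $\mu$; the weight $w$ is the same for both. If all $N_{zj}\ge2$, Tan's model-robust estimator is based on
\[
G^{(r)}(n,\theta)=\sum w^2\hat\sigma\,xx^\T,\qquad
\hat\sigma=\hat c_1^2u_1+\hat c_2^2u_2-\lambda^2u_1u_2,\qquad u_z=\frac{\hat p_z\hat q_z}{N_z-1}.
\]
The regularity conditions are not listed in Tan (2019), and we make them explicit.

\begin{pro} \label{pro:indep}
In Setting I or II, suppose that the $x_j$ are uniformly bounded, $U(\mu,\cdot)$ has a zero $\bar\theta$ which stays bounded, $N_\bullet^{-1}H(\mu,\bar\theta)$ tends to a nonsingular matrix $H_0$, and $N_\bullet^{-1}\var\{U(n,\bar\theta)\}\to G_0$. Put $V=H_0^{-1}G_0H_0^{-1}$.\\
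(i) With probability tending to 1, $U(n,\cdot)$ has a unique zero $\hat\theta$, and $N_\bullet^{1/2}(\hat\theta-\bar\theta)$ converges in distribution to $\N(0,V)$.\\
(ii) If all $N_{zj}\ge2$, then $N_\bullet H^{-1}G^{(r)}H^{-1}$, evaluated at $(n,\hat\theta)$, is consistent for $V$.\\
(iii) If the model holds, then $N_\bullet H^{-1}G^{(b)}H^{-1}$, evaluated at $(n,\hat\theta)$, is consistent for $V$.
\end{pro}

Because the dimension of $n$ may grow, the proof replaces the implicit function theorem by the contraction argument behind it, as in Kuchibhotla (2018). Its moment calculations are those of Tan (2019) and Robins et al.~(1986), carried out for both values of $\kappa$ at once.

\vspace{.3in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.08in}
\item Andersen, P.K. and Gill, R.D. (1982) Cox's regression model for counting processes: A large sample study, {\em Annals of Statistics}, 10, 1100--1120.

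\item Baer, B.R. (2026) Semiparametric efficient estimation of the Cox regression coefficient when there can be ties, arXiv:2608.11399.

\item Benichou, J. and Gail, M.H. (1989) A delta method for implicitly defined random variables, {\em American Statistician}, 43, 41--44.

\item Birch, M.W. (1964) A new proof of the Pearson--Fisher theorem, {\em Annals of Mathematical Statistics}, 35, 817--824.

\item Breslow, N.E. (1974) Covariance analysis of censored survival data, {\em Biometrics}, 30, 89--99.

\item Cain, K.C. and Lange, N.T. (1984) Approximate case influence for the proportional hazards regression model with censored data, {\em Biometrics}, 40, 493--499.

\item Cox, C. (1984) An elementary introduction to maximum likelihood estimation for multinomial models: Birch's theorem and the delta method, {\em American Statistician}, 38, 283--287.

\item Cox, D.R. (1972) Regression models and life-tables (with discussion), {\em Journal of the Royal Statistical Society}, Ser.~B, 34, 187--220.

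\item Hjort, N.L. and Pollard, D. (1993) Asymptotics for minimisers of convex processes, preprint, arXiv:1107.3806.

\item Kuchibhotla, A.K. (2018) Deterministic inequalities for smooth M-estimators, arXiv:1809.05172.

\item Lin, D.Y. and Wei, L.J. (1989) The robust inference for the Cox proportional hazards model, {\em Journal of the American Statistical Association}, 84, 1074--1078.

\item Mantel, N. and Haenszel, W. (1959) Statistical aspects of the analysis of data from retrospective studies of disease, {\em Journal of the National Cancer Institute}, 22, 719--748.

\item Peto, R. (1972) Discussion of Cox (1972), {\em Journal of the Royal Statistical Society}, Ser.~B, 34, 205--207.

\item Prentice, R.L. and Kalbfleisch, J.D. (2003) Mixed discrete and continuous Cox regression model, {\em Lifetime Data Analysis}, 9, 195--210.

\item Reid, N. and Cr\'epeau, H. (1985) Influence functions for proportional hazards regression, {\em Biometrika}, 72, 1--9.

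\item Robins, J.M., Breslow, N.E., and Greenland, S. (1986) Estimators of the Mantel--Haenszel variance consistent in both sparse data and large-strata limiting models, {\em Biometrics}, 42, 311--323.

\item Tan, Z. (2019) Analysis of odds, probability, and hazard ratios: From 2 by 2 tables to two-sample survival data, arXiv:1911.10682.

\item Tan, Z. (2020) Consistent and robust inference in hazard probability and odds models with discrete-time survival data, arXiv:2012.03451.

\item Xu, W., Zhang, Y., Gerhard, T., and Tan, Z. (2026) Re-examining and calibrating weighted survival analysis for causal inference, arXiv:2605.15702.
\end{description}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proofs for the main theorem}

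{\noindent\textbf{Proof of Proposition~\ref{pro:diff}.}}

(i) Differentiating $1/w$, $m$, and $p_z$ gives
\begin{gather*}
\dif w=w^2\left(\frac{\dif r_1}{r_1^2}+\frac{\psi\,\dif r_2}{r_2^2}-\frac{\dif\psi}{r_2}\right),\\
\dif m=c_1\,\dif p_1-c_2\,\dif p_2-B\,\dif\psi,\qquad
\dif p_z=\frac{\dif s_z-p_z\,\dif r_z}{r_z}.
\end{gather*}
In $w\,\dif m+m\,\dif w$, the terms in $\dif\nu$ are those in (\ref{eq:L}). The coefficient of $\dif\psi=\psi x^\T\dif\theta$ is
\[
-w^2\left(\frac Bw+\frac{A-\psi B}{r_2}\right)=-w^2\left(\frac A{r_2}+\frac B{r_1}\right),
\]
which gives (\ref{eq:H}). For $\dot\nu=\nu$, the first two terms in (\ref{eq:L}) vanish and the third is $mw^2/w=wm$. Hence $L\nu=U$, which is Euler's identity for a homogeneous function.

(ii) For proper $\nu$, we have $A,B\ge0$. The coefficient of $xx^\T$ in (\ref{eq:H}) is then nonnegative, and whether it is zero does not depend on $\theta$. Hence $H(\nu,\theta)$ is positive definite for every $\theta$. For $v\ne0$, the function $a\mapsto v^\T U(\nu,\theta+av)$ has derivative $-v^\T Hv<0$, so $\theta$ and $\theta+v$ cannot both be zeros.
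{\hfill$\Box$\vspace{.1in}}

{\noindent\textbf{Proof of Proposition~\ref{pro:var}.}}

(i) If $m=0$, then (\ref{eq:m}) gives $\psi p_2=c_1p_1$ and $p_1=c_2p_2$. Substitute these in the first and second terms of $\sigma^{(b)}$ respectively.

(ii) For $\kappa=0$, subtraction gives $H-G^{(b)}=\sum w^2\psi\,p_1p_2(1/r_1+1/r_2)\,xx^\T$.
{\hfill$\Box$\vspace{.1in}}

{\noindent\textbf{Proof of Proposition~\ref{pro:main}.}}

(i) The function $U$ is smooth, vanishes at $(\nu_0,\bar\theta)$, and has the nonsingular derivative $-H_0$ in $\theta$ there. By the implicit function theorem, there is a smooth function $\Theta$ on a ball about $\nu_0$ such that
\[
\Theta(\nu_0)=\bar\theta,\qquad U(\nu,\Theta(\nu))=0 .
\]
By (\ref{eq:key}), its derivative at $\nu_0$ is $H_0^{-1}L_0$. Take the ball small enough that all $r_{zj}$ are positive and $H(\nu,\Theta(\nu))$ is nonsingular on it.

By the strong law, $\hat\nu\to\nu_0$ almost surely. Once $\hat\nu$ lies in the ball, it is proper, and Proposition~\ref{pro:diff}(ii) shows that $\hat\theta=\Theta(\hat\nu)$ is the only zero of $U(\hat\nu,\cdot)$. Hence $\hat\theta\to\bar\theta$ almost surely. Since $\Theta$ is smooth,
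\[
\hat\theta-\bar\theta=H_0^{-1}L_0(\hat\nu-\nu_0)+O(\|\hat\nu-\nu_0\|^2).
\]
Here $E\|\hat\nu-\nu_0\|^2=O(N^{-1})$, and $L_0\nu_0=U(\nu_0,\bar\theta)=0$ by (\ref{eq:key}). This proves (\ref{eq:expan}). The vectors $L_0I_i$ are independent, identically distributed and bounded, with mean $L_0\nu_0=0$ and variance $G_0$. The central limit theorem gives the normal limit.

(ii) Almost surely, $\hat H\to H_0$ and $\hat L\to L_0$ by continuity, whether they are evaluated at $\hat\theta$ or $\bar\theta$. By the strong law,
\[
\hat G=\hat L\left(\frac1N\sum_{i=1}^N I_iI_i^\T\right)\hat L^\T\ \to\ L_0E(II^\T)L_0^\T=G_0 .
\]
Hence $\hat V\to V$ almost surely.
{\hfill$\Box$\vspace{.1in}}

{\noindent\textbf{Proof of Corollary~\ref{cor:model}.}}

(i) All $m_j$ vanish at $(\nu_0,\theta^*)$. Thus $U(\nu_0,\theta^*)=0$, and $\bar\theta=\theta^*$ by Proposition~\ref{pro:diff}(ii). With $\varepsilon_{zj}=I_{z1j}-p_{zj}I_{zj}$, formula (\ref{eq:L}) reduces to
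\[
L_0I=\sum w\,(c_1\varepsilon_1/r_1-c_2\varepsilon_2/r_2)\,x .
\]
Each $\varepsilon_{zj}$ has mean 0 and variance $r_{zj}p_{zj}q_{zj}$, and distinct ones are uncorrelated. In fact, $\varepsilon_{1j}\varepsilon_{2l}=0$ for all $j,l$. For $j<l$, an individual at risk at $t_l$ was at risk and had no event at $t_j$, so that $\varepsilon_{zj}\varepsilon_{zl}=-p_{zj}\varepsilon_{zl}$, which has mean 0. By Proposition~\ref{pro:var}(i),
\[
G_0=\sum w^2\left(\frac{c_1^2p_1q_1}{r_1}+\frac{c_2^2p_2q_2}{r_2}\right)xx^\T=G^{(b)}(\nu_0,\theta^*).
\]
Hence $\hat V^{(b)}\to V$ almost surely by continuity.

(ii) Multiply the inequality in Proposition~\ref{pro:var}(ii), evaluated at $(\hat\nu,\hat\theta)$, by $\hat H^{-1}$ on the left and right.
{\hfill$\Box$}

\section{Proof for independent tables}

{\noindent\textbf{Proof of Proposition~\ref{pro:indep}.}}

\emph{Moments.} Within a table, let $e_z=\hat p_z-p_z$ and $v_z=\var(e_z)=p_zq_z/N_z$, where $N_z$ is the total of row $z$. By (\ref{eq:m}),
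\begin{align}
\hat m-m=c_1e_1-c_2e_2+\lambda e_1e_2 . \label{eq:bilinear}
\end{align}
The two rows are independent, so $E(\hat m)=m$, $E\{H(n,\theta)\}=H(\mu,\theta)$, and
\[
\var(\hat m)=c_1^2v_1+c_2^2v_2+\lambda^2v_1v_2 .
\]
If $N_z\ge2$, then $E(u_z)=v_z$. Since $\hat c_1=c_1+\lambda e_2$ and $\hat c_2=c_2-\lambda e_1$, we have $E(\hat c_z^2u_z)=c_z^2v_z+\lambda^2v_1v_2$ for $z=1,2$, and hence $E(\hat\sigma)=\var(\hat m)$. Next, $E(\hat c_1\hat p_2)=c_1p_2+\lambda v_2$ and $E(\hat c_2\hat p_1)=c_2p_1-\lambda v_1$ give
\[
E(\hat\sigma^{(b)})=\sigma^{(b)}+\frac{\lambda q_1q_2(\psi p_2-p_1)}{N_1N_2}.
\]
If $m=0$, then $\psi p_2-p_1=\lambda p_1p_2$, and this mean is also $\var(\hat m)$ by Proposition~\ref{pro:var}(i). Under the model, $\bar\theta=\theta^*$ for large $N_\bullet$ by Proposition~\ref{pro:diff}(ii). Therefore, under the conditions of (ii) or (iii) respectively, $G^{(r)}(n,\bar\theta)$ or $G^{(b)}(n,\bar\theta)$ is unbiased for $\var\{U(n,\bar\theta)\}$.

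\emph{Convergence of the matrices.} Let $M$ be any of $H$, $G^{(r)}$, $G^{(b)}$, and restrict $\theta$ to a bounded set. Then $\psi$ and $1/\psi$ are bounded, $w\le\min(N_1,N_2/\psi)$, and $|\partial\log w/\partial\log\psi|\le1$. Hence each entry of the $j$th summand of $M(n,\theta)$ is the table size $N_{1j}+N_{2j}$ times a polynomial of degree at most 4 in $(\hat p_{1j},\hat p_{2j})$. Its coefficients are non-random, and they and their derivatives in $\theta$ are uniformly bounded. It follows that $N_\bullet^{-1}M(n,\theta)$ is Lipschitz in $\theta$ with a fixed constant. Moreover, each of its entries has variance at most a constant times
\[
\sum_{j=1}^J\frac{(N_{1j}+N_{2j})^2}{N_\bullet^2}\left(\frac1{N_{1j}}+\frac1{N_{2j}}\right),
\]
which tends to 0 in both settings. Thus $N_\bullet^{-1}H(n,\bar\theta)\to H_0$ in probability, and (ii) and (iii) will follow from $\hat\theta-\bar\theta=o_p(1)$.

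\emph{Normality of the estimating function.} At $\bar\theta$, we have $U(n,\bar\theta)=\sum w(\hat m-m)x$. In Setting II, the summands are independent, centered and uniformly bounded. In Setting I, each of the $J$ terms $w\lambda e_1e_2$ from (\ref{eq:bilinear}) has bounded second moment, because $w/N_z$ is bounded. For the same reason, the remaining part is a sum of $N_\bullet$ independent, centered and uniformly bounded vectors, one for each Bernoulli trial. In either setting, the Lindeberg central limit theorem shows that $N_\bullet^{-1/2}U(n,\bar\theta)$ converges in distribution to $\N(0,G_0)$.

\emph{The estimator.} The map $F(\theta)=\theta+N_\bullet^{-1}H_0^{-1}U(n,\theta)$ has derivative $H_0^{-1}\{H_0-N_\bullet^{-1}H(n,\theta)\}$. For $\|\theta-\bar\theta\|\le1$, its norm is at most $o_p(1)+K\|\theta-\bar\theta\|$, with $K$ a constant. Also $F(\bar\theta)-\bar\theta=O_p(N_\bullet^{-1/2})$. With probability tending to 1, $F$ therefore maps a closed ball of small fixed radius about $\bar\theta$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $\hat\theta$ is a zero of $U(n,\cdot)$, unique by Proposition~\ref{pro:diff}(ii), and satisfies $\|\hat\theta-\bar\theta\|\le2\|F(\bar\theta)-\bar\theta\|=O_p(N_\bullet^{-1/2})$. Applying the derivative bound on the segment from $\bar\theta$ to $\hat\theta$ gives
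\[
\hat\theta-\bar\theta-N_\bullet^{-1}H_0^{-1}U(n,\bar\theta)=F(\hat\theta)-F(\bar\theta)=o_p(N_\bullet^{-1/2}).
\]
This proves (i), and hence (ii) and (iii).
{\hfill$\Box$}

\end{document}
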